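# A comparison of Rao–Hartley–Cochran and high entropy sampling designs in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rao–Hartley–Cochran (RHC) sampling design is normally used with weights that depend on its random groups. We study it as a probability distribution on samples, with weights given by its inclusion probabilities. It is shown that, for a non-degenerate size variable, this design has high entropy if and only if the sampling fraction tends to zero. For a positive limiting fraction, we find the exact limit of its divergence from the nearest rejective design. The loss of entropy is always favourable: for every study variable, six standard estimators of the mean and its functions have asymptotic mean squared errors (MSEs) no larger than under any high entropy design with the same inclusion probabilities. The cases of equality are determined. Under an essentially necessary condition on the Lorenz curve of the size variable, the RHC design can be made exactly πPS. It then improves on all high entropy πPS designs.

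## 1. Introduction

Let $\mathcal P=\{1,\dots,N\}$ be a population whose $i$th unit has a study value $Y_i$ and a known size $X_i>0$. A sample $s$ of $n$ units is drawn by a design $P(s)$ with inclusion probabilities $\pi_i$. The parameter of interest is $g(\bar h)$, where $\bar h$ is the population mean of the vectors $h_i=h(Y_i)$. This covers means, variances, and correlation and regression coefficients.

A design $R$ is *rejective* if it is Poisson sampling conditioned on the sample size being $n$. A design $P$ has *high entropy* if
$$D(P\|R)=\sum_sP(s)\log\{P(s)/R(s)\}\to0$$
for some rejective $R$. It is *πPS* if $\pi_i=nX_i/\sum_jX_j$, and *HEπPS* if it has both properties.

The design of Rao, Hartley and Cochran (1962) splits $\mathcal P$ at random into $n$ groups of sizes $N_r\in\{m,m+1\}$, where $m=\lfloor N/n\rfloor$. One unit is then drawn from each group with probability proportional to its size. We write RHC($Z$) when this draw uses sizes $Z_i$, so that RHC($X$) is the usual design.

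Dey and Chaudhuri (2023) sort estimators under these and other designs into asymptotic equivalence classes. In their Table 2, the cells for the Horvitz–Thompson (HT), Hájek, ratio and product estimators under the RHC design are empty. Their generalized regression (GREG) and pseudo empirical likelihood (PEML) estimators under that design use the group totals. They observe that the RHC classes merge with HEπPS classes when $n/N\to0$. This leads to two questions. Is the RHC design itself a high entropy design? If not, is it better or worse than one, once the inclusion probabilities and the estimator are held fixed?

We answer both questions in Section 2. The RHC design has high entropy when $n/N\to0$, however slowly. Otherwise its divergence from rejective sampling has a finite limit, which is positive unless the sizes are asymptotically constant. In that case it is asymptotically at least as efficient as a high entropy design for every study variable, and in general strictly more efficient. In Section 3, we choose the $Z_i$ so that the design is exactly πPS. This improves on all three HEπPS classes of Dey and Chaudhuri (2023).

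Hájek (1964) developed the asymptotic theory of rejective sampling, and Berger (1998) extended it to high entropy designs such as the Rao–Sampford design. Grafström (2010) compared the entropies of several designs. For the RHC design, Ohlsson (1986) proved asymptotic normality of the RHC estimator, which is not a function of the sample alone. Variance comparisons valid for all study variables were given by Gabler (1981), Qualité (2008) and Chauvet and Ruiz-Gazen (2017) for other designs, against the weaker benchmark of sampling with replacement. We have not found earlier asymptotic results on the entropy of the RHC design, or a comparison of it with rejective sampling at equal inclusion probabilities.

Our entropy calculation uses permanents. The Gaussian method for bounding them in Lemma 3 is due to Han and Niles-Weed (2024). Related spectral formulas occur in Bai and Hsing (2005), McCullagh (2014) and Jiao, Wu and Xu (2025). These concern a single random matching, whereas here the groups have arbitrary size and partition a fixed population. Adjusting working sizes to attain given inclusion probabilities is an old idea (see Fellegi (1963) and Chen, Dempster and Liu (1994)).

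Section 4 contains an example, and Section 5 some remarks. All proofs are in the Appendix.

## 2. Comparison of estimators under RHC and high entropy designs

We consider a sequence of populations and suppress its index. The following conditions are used.

**C0.** $n\to\infty$ and $n/N\to\lambda\in[0,1)$.

**C1.** $1\le Z_i\le b$ for all $i$, where $b$ is fixed.

**C2.** The $X_i$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_i\|h_i\|^4/N=O(1)$. The empirical distribution of $(Z_i,X_i,h_i)$ converges weakly to the law of $U=(Z,X,h)$, with $\operatorname{var}X>0$. The function $g$ is continuously differentiable near $Eh$.

Since rescaling the $Z_i$ does not change the design, C1 only says that $\max Z_i/\min Z_i$ is bounded.

Suppose that $\lambda>0$. The fraction of units lying in groups of size $k$ converges to
$$w_k=k\lambda\,(1-|k-1/\lambda|)^+ .$$
Let $U_j'=(Z_j',X_j',h_j')$ be independent copies of $U$. For a square integrable $f=f(U)$, define
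$$p_k(z)=E\frac{z}{z+Z_2'+\dots+Z_k'},\qquad K_kf(z)=(k-1)E\frac{f(U_2')Z_2'}{z+Z_2'+\dots+Z_k'} .$$
Put $p=\sum_kw_kp_k$, $K=\sum_kw_kK_k$ and $a_k=E(p_kf)$, where functions of $z$ are evaluated at $Z$. The two quadratic forms to be compared are
$$V(f)=E(pf^2)-\sum_kkw_ka_k^2-\operatorname{var}(pf+Kf),\qquad H(f)=\min_{c}E\{p(1-p)(f-c)^2\}.$$
The second is the limiting form of Hájek's variance formula.

We estimate $g(\bar h)$ by $g(\hat{\bar h})$, where $\hat{\bar h}$ is one of the estimators in Table 1 with design weights $(N\pi_i)^{-1}$. Its *asymptotic MSE* is the variance of the limiting law of $\sqrt n\{g(\hat{\bar h})-g(\bar h)\}$.

**Table 1.** Linearized variables, with $W=\nabla g(Eh)h^T$.

| Estimator | $A$ |
|---|---|
| HT | $W$ |
| Hájek | $W-EW$ |
| Ratio | $W-X\,EW/EX$ |
| Product | $W+X\,EW/EX$ |
| GREG and PEML | $W-EW-(X-EX)\operatorname{cov}(W,X)/\operatorname{var}X$ |

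**Theorem 1.** *Suppose that C0 through C2 hold with $\lambda>0$. Under RHC($Z$), $\max_i|\pi_i-p(Z_i)|\to0$, and for each estimator in Table 1,*
$$\sqrt n\{g(\hat{\bar h})-g(\bar h)\}\xrightarrow{\mathcal L}N\big(0,\lambda V(A/p)\big).$$
*Under any high entropy design with the same inclusion probabilities, the limit is $N(0,\lambda H(A/p))$.*

**Theorem 2.** *Let $0<\lambda<1$ and $1\le Z\le b$. Then*
$$V(f)\le H(f)$$
*for every square integrable $f$, with equality if and only if $E(f\mid Z)$ is constant.*

*Thus, in Theorem 1, the asymptotic MSE under RHC($Z$) never exceeds that under the high entropy design. It is strictly smaller unless $E(A\mid Z)$ is a constant multiple of $p(Z)$.*

**Remark 1.** Under RHC($Z$), the usual high entropy variance estimator (equation (2) of Dey and Chaudhuri (2023)) converges in probability to $\lambda H(A/p)$, by Lemma 1(ii) below. When this limit is positive, the resulting confidence intervals have asymptotic coverage at least the nominal level.

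We now turn to entropy. Consider the functions $f(Z)$ with $E\{p(1-p)f\}=0$. They form a Hilbert space with squared norm $H$. The proof of the next theorem shows that $V$ is diagonal in some orthonormal basis of this space. Let $\rho_1,\rho_2,\dots$ be its eigenvalues. They are the variance ratios $V/H$ in the principal directions.

**Theorem 3.** *Suppose that C0 and C1 hold, and let $P$ be RHC($Z$).*

*(i) If $\lambda=0$, then $P$ is a high entropy design.*

*(ii) If $\lambda>0$ and the empirical distribution of the $Z_i$ converges to the law of $Z$, then $0<\rho_j<1$ for all $j$, and*
$$\min_{R\ \mathrm{rejective}}D(P\|R)\longrightarrow D_\infty:=\frac12\sum_j(\rho_j-1-\log\rho_j)<\infty .$$
*In this case $P$ has high entropy if and only if $Z$ is degenerate.*

**Remark 2.** The minimum equals the entropy of the rejective design with the same $\pi_i$ minus the entropy of $P$. So the entropy lost by the RHC design stays bounded, and its limit is completely determined by the variance reductions in Theorem 2.

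## 3. Comparison of sampling designs under superpopulation models

In this section the populations are initial segments of an i.i.d. sequence $(Y_i,X_i)$, and all conclusions hold almost surely. Write $\mu_j=EX^j$. Let $\Lambda(u)=\mu_1^{-1}\int_0^uF_X^{-1}(v)\,dv$ be the Lorenz curve of $X$.

**C3.** The support of $X$ has end points $0<x_{\min}<x_{\max}<\infty$. Also, $E\|h(Y)\|^4<\infty$, and $g$ is as in C2.

**C4.** $\lambda>0$, $\ 2\lambda-1<\lambda x_{\min}/\mu_1$, $\ \lambda x_{\max}/\mu_1<1$, and
$$\Lambda(u)>\sum_k\frac{w_k}{k\lambda}u^k\qquad\text{for }0<u<1 .$$

The last sum is the limiting probability generating function of the group size, and it is at most $u^{\lfloor1/\lambda\rfloor}$. Hence, under C3, condition C4 holds for all small $\lambda>0$. For uniformly distributed $X$, it holds for all $0<\lambda\le1/2$.

**Theorem 4.** *Suppose that C0, C3 and C4 hold. For all large populations there are sizes $Z_i$, depending only on $X_1,\dots,X_N$ and $n$, such that RHC($Z$) is exactly πPS. They satisfy C1 and C2, with $Z$ a strictly increasing function of $X$.*

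*For each estimator in Table 1, the asymptotic MSE under this design is at most that under any HEπPS design. It is strictly smaller unless $E(A\mid X)$ is a constant multiple of $X$.*

**Remark 3.** C4 is necessary if its inequalities involving $X$ are made non-strict. Indeed, a unit that forms a group by itself is always selected. Also, for any $B\subset\mathcal P$, the sum $\sum_{i\in B}\pi_i$ is at least the expected number of groups contained in $B$.

Next, consider the linear model $Y=\alpha+\beta X+\epsilon$, where $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2>0$.

**Remark 4.** For the mean, the improvement in Theorem 4 is strict for the HT estimator if $\alpha\ne0$, and for the Hájek estimator if $\beta\neq0$. For the PEML estimator of the mean there is equality under this model, and strict improvement whenever $E(Y\mid X)$ is not linear. For the variance, the plug-in Hájek estimator has
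$$E(A\mid X)=\beta^2\{(X-\mu_1)^2-\operatorname{var}X\}.$$
This estimator, which Dey and Chaudhuri (2023, Theorem 6) single out under HEπPS designs, is therefore strictly improved unless $\beta=0$ or $|X-\mu_1|$ is constant.

For the PEML estimator of the mean under the linear model, Dey and Chaudhuri (2023) obtain the following asymptotic MSEs, where $\kappa=\sum_k(k-1)w_k$:

- $\Delta_1^2=(1-\lambda)\sigma^2$ under simple random sampling;
- $\Delta_5^2=(\mu_1\mu_{-1}-\lambda)\sigma^2$ under HEπPS designs;
- $\Delta_8^2=\lambda\kappa\mu_1\mu_{-1}\sigma^2$ under RHC($X$) with weights based on group totals.

**Theorem 5.** *Suppose that C0, C3 and the linear model hold, with $0<\lambda<\mu_1/x_{\max}$. Under the usual design RHC($X$), the PEML estimator of the mean with weights $(N\pi_i)^{-1}$ has asymptotic MSE $\Delta^2=\lambda\sigma^2E(1/p-1)$, and*
$$\Delta_1^2<\Delta^2<\min(\Delta_5^2,\Delta_8^2).$$

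## 4. A numerical illustration

Let $N=2n$. Suppose that half of the units have size $1$ and half have size $x>1$. Then C4 holds exactly when $x<3$. Put $\delta=2(x-1)/(x+1)$. In the limit, the πPS version of the RHC design selects the larger unit of a mixed pair with probability $(1+\delta)/2$.

Let $f$ be the indicator of a large unit. Then
$$V(f)=(2-\delta^2)/32,\qquad H(f)=(4-\delta^2)/64.$$
The first value can be checked directly. The number of pairs of large units has variance asymptotic to $n/16$, and there are about $n/2$ mixed pairs. So the number of large units in the sample has variance asymptotic to $n\delta^2/16+n(1-\delta^2)/8=NV(f)$.

There is a single eigenvalue, $\rho=(4-2\delta^2)/(4-\delta^2)$.

**Table 2.** Limits for two equally frequent sizes.

| $x$ | Ratio of the two $Z$ values | $\rho$ | $D_\infty$ |
|---|---|---|---|
| $3/2$ | $7/3$ | $23/24$ | 0.0004 |
| $2$ | $5$ | $7/8$ | 0.0043 |
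| $5/2$ | $13$ | $31/40$ | 0.0149 |
| $\uparrow3$ | $\uparrow\infty$ | $2/3$ | 0.0361 |

If $Y$ is a function of $X$ that is not proportional to $X$, then $\rho$ is the ratio of the asymptotic MSE of the HT estimator to its value under the Rao–Sampford design. Independent noise in $Y$ adds the same amount to both MSEs.

## 5. Concluding remarks

Random grouping uses no information about the units, yet with a positive sampling fraction it acts like a partial stratification on size. It reduces the part of the variance due to the regression on size and leaves the rest unchanged. We do not claim that it competes with deliberate stratification.

Theorem 2 is necessarily asymptotic. For two designs with the same $\pi_i$, the covariance matrices of the sample indicators have equal traces. So neither design can strictly dominate the other in a given finite population.

Exact inclusion probabilities are not needed in practice. By Lemma 1(ii) and formula (3) below, a one-dimensional integral gives them with error $O(1/N)$ when $\lambda>0$. Unbounded size ratios are not covered by our results.

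## Appendix

With $d_i=(N\pi_i)^{-1}$, the HT estimator is $\sum_sd_ih_i$. The Hájek, ratio and product estimators multiply it by $1/\sum_sd_i$, $\bar X/\sum_sd_iX_i$ and $\sum_sd_iX_i/\bar X$, respectively. The GREG estimator is the value at $\bar X$ of the $d_i$-weighted least squares line. The PEML estimator is $\sum_sc_ih_i$, where the $c_i$ maximize $\sum_sd_i\log c_i$ subject to $\sum_sc_i=1$ and $\sum_sc_iX_i=\bar X$.

Let $I_i$ be the indicator of $i\in s$. The letters $C$ and $c$ in bounds denote positive constants that do not depend on the population index.

In the *independent model*, all members of all groups are drawn independently and uniformly from $\mathcal P$. A tilde marks quantities computed in this model, that is, from the empirical distribution and the actual fractions $\tilde w_k$. Note that $\sum_i\tilde p(Z_i)=n$.

Let $R$ be the rejective design with Poisson probabilities $\tilde p(Z_i)$. Let $R^*$ be the rejective design with the inclusion probabilities of RHC($Z$), which exists by Chen, Dempster and Liu (1994). For any rejective $R'$, the function $\log(R^*/R')$ is affine in the $I_i$. Hence every design $P'$ with these inclusion probabilities satisfies
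$$D(P'\|R')=D(P'\|R^*)+D(R^*\|R'),$$
so $R^*$ is the nearest rejective design.

We use the following consequences of Hájek (1964, Theorems 5.1, 6.1 and 7.1). Suppose that the Poisson probabilities sum to $n$, and that they or the inclusion probabilities stay away from $0$ and $1$. Then the two sets of probabilities differ by $O(1/N)$. The variance of $\sum_sf_i$ is
$$(1+o(1))\min_c\sum_i\pi_i(1-\pi_i)(f_i-c)^2,$$
uniformly in $f$. The sum is asymptotically normal if this variance is of order $N$ and $\sum_if_i^4=O(N)$.

**Lemma 1.** *Suppose that C0 and C1 hold, and consider RHC($Z$).*

*(i) Let $\Phi_k$ be symmetric Hilbert-valued functions on $\mathcal P^k$, of norm at most $C$, which change by at most $C/m$ when one argument changes. Then*
$$E\Big|\sum_r\{\Phi_{N_r}(\text{group }r)-\tilde E\Phi_{N_r}\}\Big|^2=O(n).$$

*(ii) If $\lambda>0$, then $|\pi_i-\tilde p(Z_i)|\le C/N$, and $\operatorname{var}(\sum_sf_i)\le C\sum_if_i^2$ for all real $f_i$.*

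*Proof.* One can couple $q$ draws without replacement and $q$ independent draws so that the expected number of disagreements is at most $q^2/N$. Each cross term in (i) involves at most $2m+2$ draws and vanishes in the independent model. It is therefore $O(m/N)=O(1/n)$, which proves (i).

In (ii), $m$ is bounded. The group sizes and companions of two given units can be coupled with independent ones outside an event of probability $O(1/N)$. This gives the first claim and $|\pi_{ij}-\pi_i\pi_j|\le C/N$ for $i\ne j$. The variance bound follows. ∎

**Lemma 2.** *Suppose that C0 and C1 hold with $\lambda>0$. Let $\sum_if_i^4=O(N)$, and let the empirical distribution of $(Z_i,f_i)$ converge to the law of $(Z,f)$. Then $N^{-1/2}\sum_i(I_i-\pi_i)f_i$ converges in law to $N(0,V(f))$ under RHC($Z$), and to $N(0,H(f))$ under $R$ and $R^*$.*

*Proof.* Since $\tilde p\to p$ uniformly, the claims for $R$ and $R^*$ follow from Hájek's results and Lemma 1(ii). For RHC($Z$), we may assume by Lemma 1(ii) and truncation that $f$ is bounded. Passing to subsequences, we may assume that $m$ is constant.

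In the independent model, let $f_k^*$ be the value selected from a group of size $k$. Its conditional mean given one member is $T_k=\tilde p_kf+\tilde K_kf$, evaluated at that member. Its mean is $k\tilde a_k$. For a group $r$ of size $k$, put
$$D_r=(\text{selected value})-k\tilde a_k-\sum_{i\in\text{group }r}\{T_k(i)-k\tilde a_k\}.$$
In the independent model, $D_r$ has mean zero given any one member. Its variance there is $\tilde\sigma_k^2=\operatorname{var}f_k^*-k\operatorname{var}T_k$.

First reveal the set of units that lie in groups of size $m+1$, which is a simple random sample. Up to a constant, $\sum_sf_i-\sum_rD_r$ is the total of $T_{m+1}-T_m$ over this set. After centring and division by $\sqrt N$, this total is asymptotically normal, possibly degenerate, with variance $\lim\tilde w_m\tilde w_{m+1}\operatorname{var}(T_{m+1}-T_m)$.

Next reveal the groups and their selected units one at a time. Group $r$ is a uniform subset of the $M_r$ units remaining in its size class. Let $d$ be the conditional mean of $D_r$ given the members of the group. Then $E[\{E(D_r\mid\text{past})\}^2]$ is the mean product of $d$ at two conditionally independent such subsets. They share $j$ members with probability $O(M_r^{-j})$. Given the pattern of overlap, the labels involved are unconditionally uniform and distinct.

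For $j=1$, the mean product is $O(1/N)$, since it vanishes in the independent model. For $j=0$, it is $O(N^{-2})$. Indeed, in inclusion–exclusion over coincidences of labels, the terms with no coincidence or one coincidence vanish. Hence
$$E[\{E(D_r\mid\text{past})\}^2]\le CM_r^{-2},\qquad E[\{E(D_r^2\mid\text{past})-\tilde\sigma^2_{N_r}\}^2]\le CM_r^{-1},$$
where the second bound follows from the same two-subset argument.

Thus the conditional means add up to $O(\log N)$ in $L^2$, and the conditional variances add up to $N\sum_k\tilde w_k\tilde\sigma_k^2/k+o_p(N)$. Apply the martingale central limit theorem for bounded differences, conditionally on the first step. The two parts are then asymptotically independent and normal. Their variances add up to the limit of
$$\sum_k\frac{\tilde w_k}k\tilde\sigma_k^2+\tilde w_m\tilde w_{m+1}\operatorname{var}(T_{m+1}-T_m)=\sum_k\frac{\tilde w_k}{k}\operatorname{var}f_k^*-\operatorname{var}\Big(\sum_k\tilde w_kT_k\Big).\tag{1}$$
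Since $\operatorname{var}f_k^*=k\tilde E(\tilde p_kf^2)-k^2\tilde a_k^2$, this limit is $V(f)$. ∎

**Proof of Theorem 1.** The first claim follows from Lemma 1(ii). By the same lemma, the HT estimators of the means of $1$, $X$, $X^2$, $h$ and $Xh$ are $\sqrt n$-consistent. This also holds under $R^*$.

The HT, Hájek, ratio, product and GREG estimators are smooth functions of these. The PEML and GREG estimators differ by $o_p(n^{-1/2})$ by Theorem 1 of Chen and Sitter (1999). Its conditions,
$$\max_{i\in s}|X_i-\bar X|=o_p(\sqrt n),\qquad \frac{\sum_sd_i(X_i-\bar X)}{\sum_sd_i(X_i-\bar X)^2}=O_p(n^{-1/2}),$$
hold by C2 and the consistency just noted. Taylor expansion now gives
$$g(\hat{\bar h})-g(\bar h)=N^{-1}\sum_i(I_i-\pi_i)A_i/\pi_i+o_p(n^{-1/2}),$$
where $A_i$ is the variable in Table 1 evaluated at unit $i$. Apply Lemma 2 with $f_i=A_i/\pi_i$. Finally, by Pinsker's inequality, a high entropy design with the same $\pi_i$ is at total variation distance $o(1)$ from $R^*$. ∎

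**Proof of Theorem 2.** Put $Q(f)=E\{p(1-p)f^2\}-V(f)$. By the right side of (1), written for the law of $U$, adding a constant to $f$ does not change $V(f)$. Hence $H(f)-V(f)=\min_cQ(f-c)$. It suffices to prove that $Q(f)\ge0$, with equality exactly when $E(f\mid Z)=0$.

Let $\bar a=\sum_kw_ka_k$. Since $E(K_kf)=(k-1)a_k$, expanding the variance in $V$ gives
$$Q(f)=\operatorname{var}(Kf)+\sum_kkw_k(a_k-\bar a)^2+\{2E(pf\,Kf)-\kappa\bar a^2\}.\tag{2}$$
If $E(f\mid Z)=0$, all three terms vanish. We show that otherwise the term in braces is positive.

Define
$$\varphi(t)=Ee^{-tZ},\qquad F(t)=E(fZe^{-tZ}),\qquad q(y)=\sum_kw_ky^{k-1},$$
and put $q_0=q\circ\varphi$ and $q_1=q'\circ\varphi$. From $1/G=\int_0^\infty e^{-tG}dt$ we get
$$p(z)=z\int_0^\infty e^{-tz}q_0(t)\,dt,\qquad Kf(z)=\int_0^\infty e^{-tz}F(t)q_1(t)\,dt.\tag{3}$$
Consequently $\bar a=\int Fq_0$, and
$$2E(pf\,Kf)=\iint F(t)F(t')\,q_1(t\wedge t')\,q_0(|t-t'|)\,dt\,dt'.$$
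These integrals converge absolutely because $|F(t)|\le Ce^{-t}$. Write $\chi=q_1/q_0$ and $\eta=-(\log q_0)'$. The kernel factorizes as
$$q_1(t\wedge t')q_0(|t-t'|)=\chi(t\wedge t')\,q_0(t)q_0(t')\,e^{J(t,t')},\qquad J(t,t')=\int_{|t-t'|}^{t\vee t'}\eta(y)\,dy .$$

The kernel $J$ is positive semidefinite, by an argument like that for Pólya's criterion. The function $q_0$ is a Laplace transform, so it is log-convex. Thus $\eta$ is non-negative and non-increasing, and is a positive mixture of indicators of intervals $[0,l)$ with $l\le\infty$. For one such indicator, $J(t,t')$ is the length of
$$[(t-l)^+,t]\cap[(t'-l)^+,t'],$$
which is an inner product in $L^2$.

Next, $q(y)=y^{m-1}(w_m+w_{m+1}y)$ with $m=\lfloor1/\lambda\rfloor$, and $q$ is not constant because $\lambda<1$. So $q'/q$ is strictly decreasing. Hence $\chi$ is strictly increasing, with $\chi(0)=\kappa$, and $\chi(t\wedge t')$ is positive semidefinite.

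By Schur's product theorem, $\chi(t\wedge t')(e^J-1)$ is also positive semidefinite. Dropping this part of the kernel gives
$$2E(pf\,Kf)\ge\iint\chi(t\wedge t')\,(Fq_0)(t)\,(Fq_0)(t')\,dt\,dt'=\kappa\bar a^2+\int_0^\infty\Big(\int_y^\infty Fq_0\Big)^2d\chi(y).$$
The last integral is positive unless $F\equiv0$. By uniqueness of Laplace transforms, $F\equiv0$ means that $E(f\mid Z)=0$. ∎

For the next lemma, let $u=(u_1,\dots,u_M)$ and $v=(v_1,\dots,v_M)$ be lists of vectors in a real Hilbert space. Define
$$\Pi(u,v)=\frac1{M!}\sum_\sigma\prod_l\big(1+\langle u_l,v_{\sigma(l)}\rangle\big),\qquad S(u)=\frac1{\sqrt M}\sum_lu_l,\qquad\Gamma(u)=\frac1M\sum_lu_l\otimes u_l,$$
where $\sigma$ runs over permutations.

**Lemma 3.** *Suppose that $\Gamma(u)$, $\Gamma(v)$ and $\Gamma(v')$ have operator norms at most $\theta<1$.*

*(i) We have*
$$\log|\Pi(u,v)|\le\frac{|S(u)|^2+|S(v)|^2+\operatorname{tr}\Gamma(u)+\operatorname{tr}\Gamma(v)}{2(1-\theta)}.$$

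*(ii) Suppose also that all the vectors, and $S(u)$, $S(v)$ and $S(v')$, have norms at most $C$. For each $\varepsilon>0$ there is $\delta=\delta(\varepsilon,C,\theta)>0$ such that $|\Pi(u,v)-\Pi(u,v')|\le\varepsilon$ whenever*
$$M^{-1}+|S(v)-S(v')|+\|\Gamma(v)-\Gamma(v')\|_{HS}\le\delta .$$

*Proof.* Let $u^{(k)}$ be the sum of $u_{l_1}\otimes\dots\otimes u_{l_k}$ over distinct indices, divided by $\{k!\,M!/(M-k)!\}^{1/2}$. Expanding the product gives
$$\Pi(u,v)=\sum_k\langle u^{(k)},v^{(k)}\rangle.$$

Take $x\ge1$ with $x^2\theta<1$, and put $e_l=(1,xu_l)$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $M^{-1}\sum_le_l\otimes e_l$. Let $\xi$ be a standard complex Gaussian vector on the span of the $e_l$. By Wick's formula and the inequality of arithmetic and geometric means,
$$\Pi(xu,xu)=\frac{E\prod_l|\langle e_l,\xi\rangle|^2}{M!}\le\frac{E(\sum_j\beta_j|\xi_j|^2)^M}{M!}=\sum_{k_1+k_2+\dots=M}\prod_j\beta_j^{k_j}.$$
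Here $\beta_1\ge1$, so $\sum_{j\ge2}\beta_j\le x^2\operatorname{tr}\Gamma(u)$. By interlacing, $\beta_2\le x^2\theta$. The last sum in the display is therefore at most $\beta_1^M\prod_{j\ge2}(1-\beta_j)^{-1}$. The eigenvalue equation gives
$$M(\beta_1-1)=x^2\big\langle S(u),(\beta_1-x^2\Gamma(u))^{-1}S(u)\big\rangle\le\frac{x^2|S(u)|^2}{1-x^2\theta}.$$
Hence
$$\sum_kx^{2k}|u^{(k)}|^2=\Pi(xu,xu)\le\exp\frac{x^2\{|S(u)|^2+\operatorname{tr}\Gamma(u)\}}{1-x^2\theta}.$$
Taking $x=1$ and applying the Cauchy–Schwarz inequality proves (i).

For (ii), taking $x>1$ shows that the series for $\Pi$ has uniformly geometric tails. For fixed $k$, inclusion–exclusion over coincident indices expresses $v^{(k)}$ as a fixed polynomial in $S(v)$ and $\Gamma(v)$, up to $O(M^{-1/2})$. This is because a block of $j\ge3$ equal indices contributes $O(M^{1-j/2})$. This proves (ii). ∎

**Proof of Theorem 3.**

*Step 1: a formula for the likelihood ratio.* Give group $r$ the slots $(r,1),\dots,(r,N_r)$, and let $G_r$ be its total size. Put the selected unit in the first slot and the other members in random order. The resulting bijection $\sigma$ from slots to units has probability
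$$\frac1{N!}\prod_r\frac{N_rZ_{\sigma(r,1)}}{G_r}.$$
In Steps 2 and 3 we choose, for $k=m$ and $k=m+1$, a representation
$$\frac{kz_1}{z_1+\dots+z_k}=\int\prod_{j=1}^k\psi_{\omega,j}(z_j)\,\tau_k(d\omega)\qquad\text{on }[1,b]^k,\tag{4}$$
where each $\psi_{\omega,j}$ is smooth and positive with population mean one. Averaging over $\mathcal P^k$ shows that $\tau_k$ is a probability measure.

Let $\tau=\bigotimes_r\tau_{N_r}$. Extend $P$ by giving $(\omega,\sigma)$ the law
$$\frac{\tau(d\omega)}{N!}\prod_{r,j}\psi_{\omega_r,j}(Z_{\sigma(r,j)}).$$
Given $\sigma$, the $\omega_r$ are independent, and the law of $\omega_r$ depends only on the ordered group $r$. The same rule in the independent model gives $\omega$ the law $\tau$.

Say that the first slots have type $1$ and the others have type $0$. Put
$$\alpha_1=N\tilde p/n,\qquad\alpha_0=N(1-\tilde p)/(N-n).$$
Averaging (4) over all variables but one shows that the average of $\psi$ over the slots of type $e$ has $\tau$-mean $\alpha_e$.

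Let $\mathcal H=\mathbb R\oplus L^2[1,b]$. Put $\iota(z)=(1,1_{[1,z]})$ and $\partial f=(f(1),f')$, so that $f(z)=\langle\partial f,\iota(z)\rangle$. Attach to each slot of type $e$, and to each unit $i$, the vectors
$$u=\partial(\psi/\alpha_e-1),\qquad v_i^e=\iota(Z_i)-N^{-1}\sum_j\alpha_e(Z_j)\iota(Z_j).$$
Then $1+\langle u,v_i^e\rangle=(\psi/\alpha_e)(Z_i)$. Let $u^e$ list the vectors of the slots of type $e$, and let $v^e=(v_i^e:I_i=e)$. Summing over the bijections that yield $s$, we find that $(\omega,s)$ has density
$$L(\omega,s)=c_N\,\Pi(u^1,v^1)\,\Pi(u^0,v^0)\tag{5}$$
with respect to $\tau\otimes R$.

Here $c_N$ is the probability that the Poisson sample underlying $R$ has size $n$, divided by the probability that a binomial $(N,n/N)$ variable equals $n$. By the local limit theorem for sums of independent Bernoulli variables,
$$c_N^2\sim\frac{n(1-n/N)}{\sum_i\tilde p(Z_i)(1-\tilde p(Z_i))}.$$
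So $c_N$ is bounded, and $c_N\to1$ if $\lambda=0$.

Finally, put
$$\ell(s)=\frac{P(s)}{R(s)}=\int L\,d\tau,\qquad\zeta=n^{-1/2}\sum_i(I_i-\tilde p(Z_i))\iota(Z_i).$$
Then $S(v^1)=\zeta$ and $S(v^0)=-\{n/(N-n)\}^{1/2}\zeta$.

*Step 2: the case $\lambda=0$.* Here $m\to\infty$. Use $1/G=\int_0^\infty e^{-tG}dt$ in (4). Then $\omega=t$, $\psi_{t,1}\propto ze^{-tz}$, and $\psi_{t,j}\propto e^{-tz}$ for $j\ge2$. Under $P$, we have $t_r=\mathcal E_r/G_r\le\mathcal E_r/m$, where the $\mathcal E_r$ are i.i.d. standard exponential variables independent of $\sigma$.

In the norm of $C^1[1,b]$, with $\bar Z$ the population mean and $j\ge2$,
$$\alpha_0=1+O(1/m),\quad\alpha_1=z/\bar Z+O(m^{-1/2}),\quad\psi_{t,j}=1+O(te^{bt}),\quad\psi_{t,1}=z/\bar Z+O(te^{bt}).$$
Let $y_r=y_r(t_r)$ be either $\sqrt m\,u_{(r,1)}$ or $\sum_{j\ge2}u_{(r,j)}$. In both cases,
$$|y_r(t)|\le C(1+mt)e^{bt},\qquad\sum_r\int y_r\,d\tau_{N_r}=0.$$
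For large $m$, it follows that $|y_r|\le C\eta_r$, where the variables $\eta_r=(1+\mathcal E_r)e^{\mathcal E_r/13}$ have finite twelfth moments.

The conditional mean of $y_r$ given $\sigma$ is $\int y_r(t)Ge^{-tG}dt$ at $G=G_r$. For $G\ge m$, this is bounded and has derivative $O(1/m)$ in $G$. Lemma 1(i) and conditional independence therefore give $E|\sum_ry_r|^2\le Cn$. In the same way, Lemma 1(i) applied to the size-weighted group mean of $\iota(Z_i)$ gives $E|\zeta|^2\le C$. Thus, for $e=0,1$,
$$E|S(u^e)|^2\le\frac Cm,\qquad\operatorname{tr}\Gamma(u^e)\le\frac C{mn}\sum_r\eta_r^2,\qquad E|S(v^e)|^2\le C,\qquad\operatorname{tr}\Gamma(v^e)\le C.$$

Replacing $(u,v)$ by $(m^{1/4}u,m^{-1/4}v)$ does not change $\Pi$. On the event $\sum_r\eta_r^2\le n(E\eta_1^2+1)$, all the traces then become $O(m^{-1/2})$. By Lemma 3(i), this event contributes at most $Cm^{-1/2}$ to $E\log(L/c_N)$.

The complementary event has probability $O(n^{-3})$. Also, $\psi/\alpha_1\le Ce^{bt}$ and $\psi/\alpha_0\le e^{bt+C/m}$, so $\log(L/c_N)\le C\sum_r(1+\mathcal E_r)$ always. By data processing and the Cauchy–Schwarz inequality,
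$$D(P\|R)\le E\log L\le\log c_N+Cm^{-1/2}+Cn^{-1/2}\to0 .$$
This proves (i).

*Step 3: uniform integrability when $\lambda>0$.* Now $m$ is bounded, and we need a version of (4) with bounded factors. For $G=z_1+\dots+z_k$,
$$\frac1G=\sum_{l\ge1}2^{-l}\int_0^2e^{-tG}(1+2^le^{-2lG})\,dt.$$
Moreover, $1+2^le^{-2lG}$ is the average of $\prod_j(1+\epsilon_j2^{l/k}e^{-2lz_j})$ over the sign vectors with $\prod_j\epsilon_j=1$. This gives (4) with $\omega=(t,l,\epsilon)$. Since $2^{l/k}e^{-2lz}\le(2/e^2)^l$, all the $\psi$ are uniformly bounded above and away from zero, with uniformly bounded derivatives. The same is true of $\alpha_0$ and $\alpha_1$.

Put $\Gamma_u^e=\int\Gamma(u^e)\,d\tau$ and $\Gamma_v^e=N^{-1}\sum_i\alpha_e(Z_i)\,v_i^e\otimes v_i^e$. Define
$$\Xi_1(\omega)=\sum_e\big\{|S(u^e)|+\sqrt N\|\Gamma(u^e)-\Gamma_u^e\|_{HS}\big\},\qquad\Xi_2(s)=|\zeta|+\sqrt N\sum_e\|\Gamma(v^e)-\Gamma_v^e\|_{HS},$$
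and let $\Xi=\Xi_1+\Xi_2$.

Every moment of $\Xi$ is bounded under $P$. To see this, regard vectors and tensors as functions on a finite measure space. Each pointwise value of each term is $N^{-1/2}$ times a sum over groups of uniformly bounded variables. The sum has mean zero in the independent model, and hence mean $O(1)$ by the coupling in Lemma 1. It is a function of a uniform permutation and $n$ independent randomizers. It changes by $O(1)$ under a transposition or a change of one randomizer. Azuma's inequality bounds the moments pointwise, and integration proves the claim. Under $R$, Hájek's results similarly give $E\,\Xi_2^2\le C$.

We next arrange the norm condition of Lemma 3. Fix $e$ and drop it from the notation. Draw $\omega$ from $\tau$, then a uniform slot of type $e$, and then unit $i$ with probability $\psi(Z_i)/N$. The joint density of the slot (with $\omega$) and the unit, relative to the product of their marginals, is $1+\langle u,v\rangle\ge c$. So the integral operator with kernel $\langle u,v\rangle$ has norm at most $1-c$. This norm equals $\|\Gamma_u^{1/2}\Gamma_v^{1/2}\|$.

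Let $\theta_0=1-c/2$ and $B=(\Gamma_v+c'I)^{1/2}$, where the constant $c'>0$ satisfies $(1-c)^2+c'\|\Gamma_u\|\le\theta_0^2$. The substitution
$$(u,v)\mapsto(\theta_0^{-1/2}Bu,\ \theta_0^{1/2}B^{-1}v)$$
preserves $\Pi$ and changes norms by bounded factors. After it, $\|\Gamma_u\|$ and $\|\Gamma_v\|$ are at most $\theta_0$.

Hence, for large $N$, Lemma 3 applies whenever $\Xi\le2N^{1/4}$, and gives $\log L\le C(1+\Xi^2)$. Since $\log L\le CN$ always, we have $\log L\le C(1+\Xi^4)$ everywhere. Jensen's inequality for the convex function $y\log^2(e+y)$ now yields
$$E_P(\log^+\ell)^2\le C.\tag{6}$$

*Step 4: the limit when $\lambda>0$.* On the Hilbert space defined before Theorem 3, $V=H-Q$. By (2), $Q$ has a bounded kernel. So $V$ has an orthonormal eigenbasis, with $\sum_j(1-\rho_j)^2<\infty$. Theorem 2 gives $\rho_j<1$. In the limiting form of (1), $\sigma_k^2$ is at least the mean conditional variance of the selected value given the group. This is positive for $k\ge2$ and non-constant $f$, so $\rho_j>0$. Hence $D_\infty$ is finite, and it vanishes exactly when $Z$ is degenerate.

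By Lemma 2, $\langle\partial f,\zeta\rangle$ is asymptotically normal, with variance $V(f)/\lambda$ under $P$ and $H(f)/\lambda$ under $R$ and $R^*$. For any orthogonal projection $T$, the variance bounds give
$$E|T\zeta|^2\le C\sup_z|T\iota(z)|^2.$$
Since $\iota([1,b])$ is compact, $\zeta$ is tight. Thus $\zeta$ converges in law in $\mathcal H$ to a Gaussian measure $\gamma_V$ under $P$, and to a Gaussian measure $\gamma_H$ under $R$ and $R^*$.

Smooth functions are dense in $L^2$ of the law of $Z$. So we may compute the divergence in the eigenbasis, which gives $D(\gamma_V\|\gamma_H)=D_\infty$. Data processing and lower semicontinuity imply
$$\liminf D(P\|R^*)\ge D_\infty.$$

It remains to prove that $\limsup D(P\|R)\le D_\infty$. Fix $\varepsilon,\varepsilon'\in(0,1)$, and choose $M$ with $P(\Xi_1>M)\le\varepsilon'$. Take a partition $C_0,\dots,C_J$ of $\mathcal H$ into continuity sets of $\gamma_V$ and $\gamma_H$ with $\gamma_V(C_0)\le\varepsilon'$. We may take $C_1,\dots,C_J$ to lie in a fixed ball, to have positive $\gamma_H$-measure, and to have arbitrarily small diameters. For $j\ge1$, put
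$$\mathcal S_j=\{s:\zeta\in C_j,\ \Xi_2\le N^{1/4}\}.$$
By (5) and Lemma 3, the diameters can be chosen so that, for large $N$,
$$|L(\omega,s)-L(\omega,s')|\le\varepsilon\qquad\text{whenever }\Xi_1(\omega)\le M\text{ and }s,s'\in\mathcal S_j .$$

Let $r_j=\gamma_V(C_j)/\gamma_H(C_j)$, with $0/0=0$, and let $\ell_1=\int_{\Xi_1\le M}L\,d\tau$. Averaging over $s'\in\mathcal S_j$ under $R$ gives, for large $N$,
$$\ell_1(s)\le P(\mathcal S_j)/R(\mathcal S_j)+\varepsilon\le r_j+2\varepsilon\qquad(s\in\mathcal S_j).$$
Also, $E_R(\ell-\ell_1)\le\varepsilon'$, so
$$P\{\ell>(1+\varepsilon)\ell_1\}\le(1+1/\varepsilon)\varepsilon'.$$
Therefore, outside an event of $P$-probability at most $(3+1/\varepsilon)\varepsilon'$, we have $\ell\le(1+\varepsilon)(r_j+2\varepsilon)$ when $\zeta\in C_j$. Using (6) on the exceptional event,
$$\limsup E_P\log\ell\le\varepsilon+\sum_{j=0}^J\gamma_V(C_j)\log(r_j+2\varepsilon)+C(1+|\log\varepsilon|)\{(3+1/\varepsilon)\varepsilon'\}^{1/2}.$$
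By data processing, the sum is at most $D_\infty+2\varepsilon$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. Since $R^*$ is the nearest rejective design, this proves (ii). ∎

**Proof of Theorem 4.** Let $\pi_i^*=nX_i/\sum_jX_j$. For $B\subset\mathcal P$ with $|B|=uN$, let $\nu(B)$ be the expected number of groups contained in $B$. Then $\nu(B)\le N\sum_k\tilde w_ku^k/k$. We claim that, for large $N$,
$$\sum_{i\in B}\pi_i^*-\nu(B)\ge cN\min(u,1-u).\tag{7}$$
The left side divided by $N$ is at least each of
$$u(\min_i\pi_i^*-\tilde w_1)-u^2\qquad\text{and}\qquad(1-u)(1-\max_i\pi_i^*)-m(1-u)^2.$$
Since $w_1=(2\lambda-1)^+$, C4 gives (7) for $u$ near $0$ and near $1$. For the remaining $u$, (7) follows from C4 and the uniform convergence of the empirical Lorenz curve.

Consider the convex function
$$\Psi(\theta)=E\sum_r\log\sum_{i\in\text{group }r}e^{\theta_i}-\sum_i\pi_i^*\theta_i .$$
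Its $i$th partial derivative is the inclusion probability of $i$ under RHC($e^\theta$) minus $\pi_i^*$. It is unchanged by adding a constant to $\theta$, so we take $\theta$ to have median zero. Bound each logarithm below by the largest $\theta_i$ in the group. With $B_t=\{i:\theta_i\le t\}$, (7) gives
$$\Psi(\theta)\ge\int\Big\{\sum_{i\in B_t}\pi_i^*-\nu(B_t)\Big\}dt\ge c\sum_i|\theta_i| .$$
Hence a minimizer exists, and it yields an exactly πPS design. It satisfies $c\sum_i|\theta_i|\le\Psi(0)\le N$.

Consequently, all companions of a given unit have $|\theta_j|\le M$ with probability at least $1-C/M$. It follows that
$$\theta_i>2M\ \Rightarrow\ \pi_i^*\ge\frac{1-C/M}{1+me^{-M}},\qquad\theta_i<-2M\ \Rightarrow\ \pi_i^*\le\tilde w_1+\frac CM+e^{-M}.$$
For a large fixed $M$, both conclusions contradict C4. So the $\theta_i$ are uniformly bounded. Shift them to have a fixed, sufficiently large mean, and put $Z_i=e^{\theta_i}$. Then C1 holds.

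Consider a subsequential limit $(Z,X,h)$ of the empirical distributions. Lemma 1(ii) gives $p(Z)=\lambda X/\mu_1$. Since $p$ is continuous and strictly increasing, $Z=e^{\theta(X)}$ for a bounded, strictly increasing $\theta$. This $\theta$ is a stationary point of
$$\sum_k\frac{w_k}kE\log\sum_{j\le k}e^{\theta(X_j')}-\frac\lambda{\mu_1}E\{X\theta(X)\}.$$
This functional is strictly convex in non-constant directions, and $E\theta(X)$ is fixed. So the limit is unique, and C2 holds. The remaining claims follow from Theorems 1 and 2. ∎

**Proof of Theorem 5.** Here $A=\epsilon$, so $E(A\mid X)=0$. Theorems 1 and 2 give $\Delta^2=\lambda\sigma^2E(1/p-1)$. Since $Ep=\lambda$ and $p(X)$ is not constant, Jensen's inequality gives $\Delta^2>\Delta_1^2$. It also gives $p(x)>x/(x+\kappa\mu_1)$, so $\Delta^2<\Delta_8^2$.

Let $p^*(x)=\lambda x/\mu_1$. Then $Ep^*=Ep$, and $p/p^*$ is strictly decreasing. So $p-p^*$ changes sign once, from positive to negative, at some point $x_0$. By strict convexity of the reciprocal, and because $p$ is increasing,
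$$E\Big(\frac1{p^*}-\frac1p\Big)>E\frac{p-p^*}{p^2}=E\big[(p-p^*)\{p^{-2}-p(x_0)^{-2}\}\big]\ge0 .$$
Since $\Delta_5^2=\lambda\sigma^2E(1/p^*-1)$, this gives $\Delta^2<\Delta_5^2$. ∎
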